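# Tight Sample Complexity and Performance Bounds for Non-Parametric Value Approximation when Backups Lose Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-norm guarantee for non-parametric approximate linear programming (NP-ALP) converges to zero only if the Bellman backup does not increase the Lipschitz constant of the value function. If a backup can multiply that constant by $\lambda>1$, the guarantee contains a term that no amount of data removes. We eliminate this term for every finite $\lambda$, provided that $Q^*$ is $L$-Lipschitz, while retaining a single leading factor of the horizon $H=1/(1-\gamma)$. The resulting bound is optimal. With $D_S$ state dimensions, $D$ state-action dimensions and noise level $\sigma\le1$, the smallest max-norm loss that can be guaranteed from a large batch of $n$ samples is, up to absolute constants,

$$H\,\min\{\lambda^{D_S/(D+2)},\,H\}\left(\frac{\sigma^2L^D\ln n}{n}\right)^{1/(D+2)}.$$

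Our policy is randomized and requires no continuity of the model in the action. In this generality we prove that randomization is necessary: on uniformly sampled data, deterministic policies can be forced to pay $H^2$ even when $\lambda$ is a constant.

## 1 Introduction and motivation

Smoothness is a natural substitute for features when the value function of a Markov decision process must be learned from samples. NP-ALP (Pazis and Parr 2011) finds the lowest Lipschitz function that satisfies a set of sampled Bellman constraints. The main theorem of Pazis and Parr (2013a) bounds the loss of the resulting policy at every state, even when the samples are noisy.

That theorem needs more than a smooth optimal value function. It contains a term $\epsilon_C$ that charges for any increase of the Lipschitz constant under a backup. If the constant grows by a factor $\lambda$, the term contributes $H^2(\lambda-1)$ to the bound at every sample size, which makes the guarantee trivial once $\lambda\ge1+1/H$. Mildly expansive dynamics are enough to cause this. The usual alternative is to estimate $Q^*$ in max-norm and act greedily. That approach is consistent, but it pays one factor of $H$ for estimation and a second for acting.

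We take a different route and reverse the direction in which smoothness is imposed. Instead of raising the estimate until it is Lipschitz, we lower it. The estimate then stays essentially below its own backup, so it certifies the return of its policy. It also cannot fall far below $Q^*$, because $Q^*$ is itself Lipschitz.

Our contributions are the following. 1) We prove a max-norm guarantee, for any metric space and any placement of the samples, in which $\epsilon_C$ is replaced by a term that is never larger and that vanishes whenever $Q^*$ is $L$-Lipschitz (Theorem 4.5). 2) We prove a matching lower bound for all learners and all non-adaptive sampling schemes (Theorem 5.2). The cost in samples of the lost smoothness is $\min\{\lambda^{D_S},H^{D+2}\}$, so only the state dimension appears in the exponent of $\lambda$. 3) We prove that no learner restricted to deterministic policies has the same guarantee (Theorem 5.4).

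## 2 Background

A *Markov decision process* (MDP) has a state space $\mathcal S$, an action space $\mathcal A$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A state-action pair $x=(s,a)$ produces a random reward $r\in[0,1]$ and a random next state $s'$. The *backup* of a bounded function $V$ on $\mathcal S$ is

$$BV(x)=\mathbb E[\,r+\gamma V(s')\mid x\,].$$

For a function $f$ on $\mathcal S\times\mathcal A$, let $V_f(s)=\sup_af(s,a)$. The optimal values are the unique bounded solution of $Q^*=BV^*$ and $V^*=V_{Q^*}$. We make the usual measurability assumptions.

Policies are stationary and may be randomized. The value of a policy $\pi$ is $V^\pi$, and its *loss* is $\sup_s\,(V^*(s)-V^\pi(s))$.

The learner receives $n$ samples $(s_i,a_i,r_i,s_i')$. We call the list of pairs $x_i=(s_i,a_i)$ the *design*. Given the design, the outcomes $(r_i,s_i')$ are independent draws from the MDP.

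## 3 Non-parametric envelope iteration

### Definitions and assumptions

Let $d$ be a metric on $\mathcal S\times\mathcal A$. As in NP-ALP, we assume that $d(s,\bar s):=d((s,a),(\bar s,a))$ does not depend on $a$ and is at most $d((s,a),(\bar s,\bar a))$. The algorithm has a parameter $L>0$. Three properties of the MDP enter the analysis.

* **Noise.** The standard deviation of $r+\gamma V^*(s')$ is at most $\sigma$ at every $x$. One can always take $\sigma=H/2$.

* **Smoothness of backups.** Let $\Lambda\in[0,\infty]$ be the smallest constant such that $s\mapsto BV(s,a)$ is $\Lambda$-Lipschitz for every action $a$ and every bounded $L$-Lipschitz $V$. If the mean reward is $L_r$-Lipschitz in the state, and the transitions are $L_p$-Lipschitz in the state in Wasserstein distance, then $\Lambda\le L_r+\gamma L_pL$. We do not require $\gamma L_p<1$.

* **Approximation error.** Call $f$ *admissible* if it is bounded and $L$-Lipschitz and $V_f\ge V^*$. Let $\epsilon_f=\sup_x(f(x)-BV_f(x))$, and let $\epsilon_L$ be the infimum of $\epsilon_f$ over admissible $f$.

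A *grouping* consists of disjoint sets $G\subseteq\{1,\dots,n\}$ of size $k$, together with an assignment of a group $G(x)$ to every $x=(s,a)$. Both must be chosen from the design alone. The grouping has *radii* $\rho_S\le\rho$ if

$$d(x,x_i)\le\rho\quad\text{and}\quad d(s,s_i)\le\rho_S\qquad\text{for all }x\text{ and all }i\in G(x).$$

We write $d(x,G)=\frac1k\sum_{i\in G}d(x,x_i)$. A vector $u$ with one entry per group defines

$$Q_u(x)=\min_G\{u_G+L\,d(x,G)\},\qquad V_u(s)=\max_{1\le j\le n}Q_u(s,a_j).$$

### The algorithm

1. Find the fixed point $\tilde u$ of
$$(Tu)_G=\frac1k\sum_{i\in G}\big(r_i+\gamma V_u(s_i')\big).$$
Set $\tilde Q=Q_{\tilde u}$ and $\tilde V=V_{\tilde u}$.
2. In state $s$, find a sampled action $a(s)$ that maximizes $\tilde Q(s,\cdot)$, breaking ties by index. Let $G_s=G(s,a(s))$.
3. Draw $i$ uniformly from $G_s$, afresh at every time step, and perform $a_i$.

We denote the resulting policy by $\tilde\pi$.

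### Key properties

**The solution exists and is smooth.** Every $Q_u$ and $V_u$ is $L$-Lipschitz, and $\|V_u-V_{\bar u}\|_\infty\le\|u-\bar u\|_\infty$. Hence $T$ is a $\gamma$-contraction.

**The solution is bounded.** Let $U=H(1+\gamma L\rho)$. If the entries of $u$ lie in $[0,U]$, then $0\le V_u\le U+L\rho$, so

$$0\le r+\gamma V_u(s')\le U.\tag{1}$$

In particular, the entries of $\tilde u$ lie in $[0,U]$.

**Every design admits a grouping.** Suppose every pair is within $d_{\max}$ of a sample, and the $k$ nearest samples of each $x_i$ (itself included) are within $d_{k,\max}$ of it. Choose a maximal disjoint family among these $n$ neighborhoods. Every neighborhood meets a chosen one, so we obtain

$$\rho\le d_{\max}+3d_{k,\max}.\tag{2}$$

### Practical considerations

Step 1 is not a linear program, but iterating $T$ from zero reaches accuracy $\nu$ in $\lceil H\ln(U/\nu)\rceil$ sweeps. The action selected from such an iterate is within $2\nu$ of maximizing $\tilde Q$. This adds $2\nu$ in Lemma 4.4 and $4\nu$ inside the parentheses of Theorem 4.5. As with NP-ALP, action selection is a finite search that needs no model.

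## 4 Error bounds

We begin with a standard comparison principle.

**Lemma 4.1.** *Let $V$ be bounded and let $c\in\mathbb R$.*

1. *If $V(s)\le\mathbb E_{a\sim\pi(s)}BV(s,a)+c$ for all $s$, then $V\le V^\pi+Hc$.*
2. *If $V\le V_{BV}+c$, then $V\le V^*+Hc$. If $V\ge V_{BV}$, then $V\ge V^*$.*

*Proof.* In the first case $m=\sup(V-V^\pi)$ satisfies $m\le\gamma m+c$. The other claims follow in the same way from $\sup(V-V^*)$ and $\sup(V^*-V)$. □

Consequently every admissible $f$ satisfies $0\le V_f-V^*\le H\epsilon_f$, and $\epsilon_f\ge0$.

Fix $\delta\in(0,1)$ and put $\ell=\ln(2n/\delta)$ and $\tau=\sqrt{2\ell/k}$. We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart 2013, Theorem 2.10). Suppose $k$ independent variables lie in an interval of length $2H$ and have standard deviations at most $v$. Then their average exceeds its mean by more than $v\tau+2H\ell/(3k)$ with probability at most $e^{-\ell}$.

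The sampling error of a group is

$$E_G(V)=\frac1k\sum_{i\in G}\big(r_i+\gamma V(s_i')-BV(x_i)\big).$$

A concentration inequality cannot be applied directly to $E_G(\tilde V)$, since $\tilde V$ depends on the outcomes in $G$. However, that dependence passes through the single number $\tilde u_G$. We freeze this number, following the absorbing-state technique of Agarwal, Kakade, and Yang (2020).

In the next three lemmas, assume $L\rho\le1$ and fix an admissible $f$ with $\epsilon_f\le1$. Let $\omega$ be the span (supremum minus infimum) of $\tilde V-V^*$.

**Lemma 4.2.** *With probability at least $1-\delta$, every group satisfies $E_G(V_f)\ge-e^-$ and $E_G(\tilde V)\le e^+$, where*

$$e^-=\Big(\sigma+\frac{H\epsilon_f}2\Big)\tau+\frac{2H\ell}{3k},\qquad e^+=\Big(\sigma+\frac\omega2+\frac Hk\Big)\tau+\frac{2H\ell}{3k}+\frac{2H}k.$$

*Proof.* For any fixed $V$, the standard deviation of $r+\gamma V(s')$ is at most $\sigma$ plus half the span of $V-V^*$. Since $r+\gamma V_f(s')\in[0,2H]$, the first inequality fails for a given group with probability at most $e^{-\ell}$.

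For the second, fix $G$ and $t\in[0,U]$. Replace coordinate $G$ of the map $T$ by the constant $t$. The new map is a contraction that preserves vectors with entries in $[0,U]$. Let $u^t$ be its fixed point and let $V^t=V_{u^t}$. Then:

* $V^t$ does not depend on the outcomes in $G$.
* $u^t=\tilde u$ when $t=\tilde u_G$, by uniqueness of the fixed point.
* $\|u^t-u^{\bar t}\|_\infty\le\max\{|t-\bar t|,\gamma\|u^t-u^{\bar t}\|_\infty\}$, so $\|V^t-V^{\bar t}\|_\infty\le|t-\bar t|$.

Condition on the outcomes outside $G$. By (1) and $U\le2H$, Bernstein's inequality applies to $E_G(V^t)$ at each of the $k$ points $t=(j-\frac12)U/k$, $1\le j\le k$.

One of these points is within $H/k$ of $\tilde u_G$. At that point the span of $V^t-V^*$ is at most $\omega+2H/k$, and $|E_G(\tilde V)-E_G(V^t)|\le2H/k$. This gives the second inequality. We have used at most $(k+1)n/k\le2n$ events, each failing with probability at most $\delta/(2n)$. □

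**Lemma 4.3.** *On the event of Lemma 4.2, $\tilde V\ge V^*-H\alpha$, where $\alpha=\epsilon_f+2L\rho+e^-$.*

*Proof.* Let $m=\sup(V_f-\tilde V)$. For every $x$ and $G$,

$$\begin{aligned}\tilde u_G+L\,d(x,G)&\ge\frac1k\sum_{i\in G}\big(BV_f(x_i)+L\,d(x,x_i)\big)-e^--\gamma m\\&\ge f(x)-\epsilon_f-e^--\gamma m.\end{aligned}$$

The same lower bound therefore holds for $\tilde Q(x)$. Given $(s,a)$, take any $i\in G(s,a)$. Then $d((s,a),(s,a_i))\le\rho+\rho_S\le2\rho$, so

$$\tilde V(s)\ge\tilde Q(s,a_i)\ge f(s,a)-\alpha-\gamma m.$$

Taking suprema gives $m\le\alpha+\gamma m$. The claim follows from $V_f\ge V^*$. □

**Lemma 4.4.** *On the event of Lemma 4.2, every state satisfies*

$$\tilde V(s)\le\frac1k\sum_{i\in G_s}B\tilde V(s_i,a_i)+L\rho+e^+.$$

*Proof.* Since $\tilde Q$ is a minimum over groups, $\tilde V(s)=\tilde Q(s,a(s))\le\tilde u_{G_s}+L\rho$. Now use $\tilde u=T\tilde u$ and $E_{G_s}(\tilde V)\le e^+$. □

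These lemmas combine to give our main result.

**Theorem 4.5.** *Suppose $k\ge2H^2\ell$, and let $\epsilon_s=4\sigma\sqrt{2\ell/k}+9H\ell/k$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\Lambda<\infty$, then*

$$\forall s\in\mathcal S,\quad V^{\tilde\pi}(s)\ge V^*(s)-H\big(3\epsilon_L+6L\rho+2\Lambda\rho_S+\epsilon_s\big).$$

*If $Q^*$ is $L$-Lipschitz, then $\epsilon_L=0$, however large $\Lambda$ is.*

*(b) If $Q^*$ is $L$-Lipschitz, then with no assumption on $\Lambda$,*

$$\forall s\in\mathcal S,\quad V^{\tilde\pi}(s)\ge V^*(s)-H^2\big(8L\rho+\epsilon_s\big).$$

*Proof.* No policy loses more than $H$, so we may assume $L\rho\le1$ and $\epsilon_L<1$. The condition on $k$ gives $H\tau\le1$. It also forces $n\ge k\ge2$, so $\ell\ge1$.

(a) Fix an admissible $f$ with $\epsilon_f\le1$, and work on the event of Lemma 4.2. Let $\beta=L\rho+\Lambda\rho_S+e^+$. Since $\tilde V$ is $L$-Lipschitz, we have $B\tilde V(s_i,a_i)\le B\tilde V(s,a_i)+\Lambda\rho_S$ for $i\in G_s$. Lemma 4.4 becomes

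$$\tilde V(s)\le\mathbb E_{a\sim\tilde\pi(s)}B\tilde V(s,a)+\beta.$$

By Lemmas 4.1 and 4.3,

$$V^*-H\alpha\le\tilde V\le V^{\tilde\pi}+H\beta\le V^*+H\beta.$$

Thus both the loss and $\omega$ are at most $H(\alpha+\beta)$. Substituting this bound on $\omega$ and using $H\tau\le1$, we get

$$e^-+e^+\le2\sigma\tau+\frac{\epsilon_f}2+\frac{\alpha+\beta}2+\frac{13H\ell}{3k}.\tag{3}$$

Since $\alpha+\beta=\epsilon_f+3L\rho+\Lambda\rho_S+e^-+e^+$, it follows that

$$\alpha+\beta\le3\epsilon_f+6L\rho+2\Lambda\rho_S+\epsilon_s.$$

The policy does not depend on $f$. Letting $\epsilon_f$ decrease to $\epsilon_L$ proves the bound, by continuity of probability along decreasing events. If $Q^*$ is $L$-Lipschitz, it is admissible and $\epsilon_{Q^*}=0$.

(b) Take $f=Q^*$, $\beta=2L\rho+e^+$ and $m=\sup(\tilde V-V^*)$. For $i\in G_s$,

$$B\tilde V(x_i)\le Q^*(x_i)+\gamma m\le Q^*(s,a_i)+L\rho+\gamma m.$$

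Lemma 4.4 gives $\tilde V(s)\le\mathbb E_{a\sim\tilde\pi(s)}Q^*(s,a)+\beta+\gamma m$, and hence $m\le H\beta$. Together with Lemma 4.3, this yields $\omega\le H(\alpha+\beta)$ and

$$V^*(s)\le\mathbb E_{a\sim\tilde\pi(s)}BV^*(s,a)+H(\alpha+\beta).$$

By Lemma 4.1 the loss is at most $H^2(\alpha+\beta)$. Inequality (3) holds as before and gives $\alpha+\beta\le8L\rho+\epsilon_s$. □

To compare part (a) with the earlier guarantee, suppose that $BV$ is $K$-Lipschitz on all of $\mathcal S\times\mathcal A$ for every bounded $L$-Lipschitz $V$. In our notation, Theorem 4.5 of Pazis and Parr (2013a) bounds the loss by

$$H\big(\epsilon_C+(K+L)d_{\max}+2Ld_{k,\max}+H\tau\big),\qquad\epsilon_C=H(K/L-1)_+.\tag{4}$$

**Lemma 4.6.** *Every bounded $L$-Lipschitz $f$ satisfies $\epsilon_L\le2\|f-Q^*\|_\infty$. Under the assumption above, $\epsilon_L\le\epsilon_C$ as well.*

*Proof.* Let $\eta=\|f-Q^*\|_\infty$ and $\bar f=f+\eta$. Then $\bar f\ge Q^*$, so $\bar f$ is admissible and $\bar f-BV_{\bar f}\le\bar f-Q^*\le2\eta$.

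For the second claim, the map $f\mapsto\sup_y\{BV_f(y)-L\,d(\cdot,y)\}$ is a contraction on the $L$-Lipschitz functions with values in $[0,H]$. Its fixed point satisfies $f\ge BV_f$, so it is admissible by Lemma 4.1. It also satisfies $f-BV_f\le\sup_{t\ge0}(\min\{Kt,H\}-Lt)\le\epsilon_C$. □

If (4) is below the trivial bound $H$, then $k\ge2H^2\ell$ and $Ld_{k,\max}\le1$. In that case $Kd_{k,\max}\le Ld_{k,\max}+\epsilon_C$, and taking $\sigma\le H/2$ gives $\epsilon_s\le7H\tau$. With (2) and $\Lambda\le K$, part (a) is therefore never more than 12 times (4). Unlike (4), it has no error floor for $K>L$ when $Q^*$ is $L$-Lipschitz. Under this joint continuity assumption, the proof of (a) also applies to the deterministic policy $a(s)$, with $K\rho$ in place of $\Lambda\rho_S$.

In part (a), $\Lambda$ multiplies only the state radius. Groups should therefore be narrow in the state and comparatively wide in the action. We now quantify the resulting sample complexity.

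**Definition 4.7.** *Let $\mathcal S=[0,1]^{D_S}$ with $D_S\ge1$. Let $\mathcal A=[0,1]^{D_A}$ if $D_A\ge1$, and $\mathcal A=\{0,1\}$ if $D_A=0$. Use the max-norm distance and put $D=D_S+D_A$. For $\lambda\in[1,\infty]$ and $\sigma\in(0,1]$, the class $\mathcal C(L,\lambda,\sigma)$ consists of the MDPs with $L$-Lipschitz $Q^*$, with $\Lambda\le\lambda L$, and with noise at most $\sigma$. For a target loss $\epsilon>0$, define*

$$\kappa=\min\{\lambda^{D_S},H^{D+2}\},\qquad N_\lambda=\kappa\,\sigma^2L^D\,(H/\epsilon)^{D+2}.$$

**Corollary 4.8.** *Let $\epsilon\le\min\{\sigma^2,L\}$, let the design be i.i.d. uniform, and suppose*

$$n\ge40^{D+2}N_\lambda\ln(4n/\delta).$$

*With the grouping constructed below, on every MDP in $\mathcal C(L,\lambda,\sigma)$ the loss of $\tilde\pi$ is at most $\epsilon$ with probability at least $1-\delta$.*

*Proof.* If $\lambda^{D_S}\le H^{D+2}$, set $\eta=\epsilon/(13H)$ and $\bar\lambda=\lambda$. Otherwise set $\eta=\epsilon/(13H^2)$ and $\bar\lambda=1$.

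Cut each state axis into $\lceil\bar\lambda L/\eta\rceil$ equal intervals and each action axis into $\lceil L/\eta\rceil$. If $D_A=0$, keep the two actions apart. This produces $J\le2\bar\lambda^{D_S}(2L/\eta)^D$ equally likely boxes.

Let $\ell=\ln(4n/\delta)$ and $k=\lceil2\sigma^2\ell/\eta^2\rceil$. Since $H\eta\le\sigma^2/13\le\sigma/13$, we have $4H^2\ell\le k\le3\sigma^2\ell/\eta^2$ and $\epsilon_s\le5\eta$. In both cases

$$2kJ\le3\cdot26^{D+2}N_\lambda\ell\le n.$$

By the Chernoff bound, every box holds at least $k$ samples except with probability $Je^{-k/4}\le\delta/2$. Take the first $k$ samples in each box as its group. Then $L\rho\le\eta$ and $\bar\lambda L\rho_S\le\eta$. Apply Theorem 4.5 with failure probability $\delta/2$. Part (a) gives loss at most $13H\eta$ in the first case, and part (b) gives $13H^2\eta$ in the second. □

## 5 Lower bounds

We now show that $N_\lambda$ cannot be improved. The learner will have to choose between two actions at an absorbing state, where a mistake is repeated forever. We arrange the transitions so that the correct choice is visible in only two places. One is a thin tube around that state. The other is a small reward bump whose effect on the values is amplified by a factor of order $H$.

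Throughout this section $\epsilon\le\min\{\sigma^2,L\}/1200$. Set

$$\Delta=3\epsilon/H,\qquad h=\Delta/L,\qquad g=\lfloor L/(72\epsilon)\rfloor\ge16,\qquad M=g^{D_S}.$$

**Cells.** Divide $\mathcal S$ into $M$ cubic cells of side $1/g$. Each cell has a *center* $c$, located somewhere in the concentric cube of side $1/(2g)$. Since $6Hh\le1/(4g)$, the ball of radius $6Hh$ around $c$ lies in the cell. Each cell also has two marked actions, $a^0\in[0,\frac12]^{D_A}$ and $a^1=a^0+(\frac12,\dots,\frac12)$. If $D_A=0$, they are $0$ and $1$. Within a cell we write $t=d(s,c)$ and

$$\phi^b(s,a)=\big(\Delta-L\,d((s,a),(c,a^b))\big)_+,\qquad b\in\{0,1\}.$$

These two functions have disjoint supports, where the support of a function means the set on which it is nonzero.

**Rewards.** Rewards take the values $(1\pm\sigma)/2$, independently of the next state, and have mean $\frac12+R(x)$ with $|R|\le\Delta\le\sigma/4$. Each value has probability in $[\frac14,\frac34]$. Bounding Kullback–Leibler (KL) divergence by chi-squared divergence, two such distributions satisfy

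$$\mathrm{KL}\le6(R-\bar R)^2/\sigma^2.\tag{5}$$

From now on we omit the constant $\frac12$ from rewards and $H/2$ from values.

**Gluing.** If finitely many closed sets cover a convex domain and a function is $K$-Lipschitz on each, then it is $K$-Lipschitz on the domain, as one sees by following a line segment. When $D_A=0$, we apply this fact with the formulas extended to $a\in[0,1]$.

**Lemma 5.1.** *For any centers and marked actions, there are MDPs $\mathcal M_\theta\in\mathcal C(L,\lambda,\sigma)$, indexed by $\theta\in\{0,1\}^M$, with common transitions and the following properties.*

1. *On cell $j$ the mean reward is one of two functions $R^0,R^1$, selected by $\theta_j$.*
2. *Every center $c$ is absorbing, and $R^b(c,a)-\phi^b(c,a)$ does not depend on $a$.*
3. *If each $c$ and $a^0$ is drawn independently and uniformly from its allowed range, then every fixed $x$ satisfies*
$$\mathbb E\big(R^1(x)-R^0(x)\big)^2\le4M\Delta^2(48h)^D/\kappa.$$

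*Proof.* We describe one cell, whose bit is $b$. In both constructions below, states with $t\ge6Hh$ are absorbing and have $R=0$, so the cells fit together. In both, $0\le V^*\le H\Delta=3\epsilon$, so the noise is at most $\sigma/2+3\epsilon/2\le\sigma$. When bounding the Lipschitz constant of $BV$ on a cell for an $L$-Lipschitz $V$, we subtract a constant so that $V(c)=0$.

For property 3 we use the following estimate. For a fixed pair $(s,a)$, a fixed offset $y$, and either marked action,

$$\Pr\big(\|s-c-y\|_\infty<t_1,\ \|a-a^b\|_\infty<t_2\big)\le M(4t_1)^{D_S}(4t_2)^{D_A}.\tag{6}$$

*Case 1: $\lambda<12$ or $\gamma<\frac12$.* Here $\kappa\le12^D$. Let $R^b=\phi^b$. The process stays at $s$ with probability

$$p(t)=\min\{1,(1-h/t)_+/\gamma\},\qquad p(0)=0,$$

and otherwise moves to $c$. Note that $p(t)=1$ for $t\ge Hh$.

We have $BV=\phi^b+\gamma p(t)V(s)$. On $t\le h$ this equals $\phi^b$, which is $L$-Lipschitz. On $t\ge h$ the first term vanishes. For states $s,\bar s$ at distances $t\ge\bar t\ge h$ from $c$,

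$$|\gamma p(t)V(s)-\gamma p(\bar t)V(\bar s)|\le\Big(1-\frac ht\Big)L\,d(s,\bar s)+\Big(\frac h{\bar t}-\frac ht\Big)L\bar t\le L\,d(s,\bar s).$$

By gluing, $BV$ is $L$-Lipschitz. Hence $\Lambda\le L$, and value iteration shows that $Q^*$ is $L$-Lipschitz. By (6), the expectation in property 3 is at most $2M\Delta^2(4h)^D$, which suffices.

*Case 2: $\lambda\ge12$ and $\gamma\ge\frac12$.* Let $\mu=\min\{\lambda/12,H^{D+2}\}\ge1$. Let $v$ be the first coordinate vector, and put $z^0=c-3hv$, $z^1=c+3hv$ and $o=c+hv$. Define

$$\begin{aligned}\psi^b(s)&=\min\big\{\Delta,\ (\Delta/\gamma-L\,d(s,z^b))_+\big\},\\\chi^b(s,a)&=\big(\Delta/\gamma-\Delta-L\,d((s,a),(z^b,a^b))\big)_+,\\w(s)&=(1-\mu t/h)_+.\end{aligned}$$

The functions $\phi^b$ and $w$ are supported in $t<h$, and $\psi^b$ is supported in $h<t<5h$. The supports of $\phi^0,\phi^1,\psi^0,\psi^1$ are disjoint. Wherever $\chi^b>0$, we have $\psi^b=\Delta$.

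The next state is drawn in three stages, none of which depends on $b$.

1. With probability $w$, move to $c$.
2. Failing that, move to $z^0$ or $z^1$ with probabilities $(\phi^0+\psi^0)/\Delta$ and $(\phi^1+\psi^1)/\Delta$.
3. Failing that, move to $o$ with probability $\min\{1,(6-t/h)_+\}$, and otherwise stay at $s$.

The mean reward is

$$R^b=w\,(\phi^b-\gamma\Delta)+\chi^b.$$

Its two terms have disjoint supports, so $|R^b|\le\Delta$. Property 2 holds because $w(c)=1$.

*The optimal values.* Let $Q=\phi^b+\psi^b+\chi^b$. This function equals $\phi^b$ on $t\le h$, equals $\Delta+\chi^b$ on $d(s,z^b)\le h/\gamma-h$, and equals $\psi^b$ on the closure of the rest. It is therefore $L$-Lipschitz.

We have $V_Q(c)=\Delta$ and $V_Q(z^b)=\Delta/\gamma$. Moreover, $V_Q$ vanishes at $z^{1-b}$, at $o$, and on $t\ge5h$. In particular, the third stage always leads to a state where $V_Q=0$. Using $w\psi^b=0$,

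$$BV_Q=R^b+w\gamma\Delta+(1-w)(\phi^b+\psi^b)=Q.$$

Thus $Q^*=Q$, and $0\le V^*\le2\Delta\le H\Delta$.

*Smoothness of backups.* On $t\le5h$ we have $BV=R^b+\gamma(1-w)F$, where

$$F=V(o)+\sum_{b'\in\{0,1\}}\frac{\phi^{b'}+\psi^{b'}}\Delta\big(V(z^{b'})-V(o)\big).$$

Each $\phi^{b'}+\psi^{b'}$ is $L$-Lipschitz, and the two value differences are at most $4\Delta$ and $2\Delta$ in magnitude. So $F$ is $6L$-Lipschitz. As an average of values at $o,z^0,z^1$, it satisfies $|F|\le3\Delta$. It follows that $(1-w)F$ is $(6+3\mu)L$-Lipschitz, while $R^b$ is $(2+\mu)L$-Lipschitz.

On $5h\le t\le6h$ the reward is zero, and $BV/\gamma$ mixes $V(o)$ and $V(s)$ with a $1/h$-Lipschitz weight. Since $|V(o)-V(s)|\le7\Delta$, it is $8L$-Lipschitz. On $t\ge6h$ we have $BV=\gamma V$. By gluing, $\Lambda\le(8+4\mu)L\le12\mu L\le\lambda L$.

*The reward difference.* The four terms of

$$R^1-R^0=w\phi^1-w\phi^0+\chi^1-\chi^0\tag{7}$$

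have disjoint supports. The first two have height at most $\Delta$, state radius at most $h/\mu$ and action radius at most $h$. The last two have height at most $2\Delta/H$ and radius at most $2h/H$. By (6), the expectation in property 3 is at most

$$2M\Delta^2(4h)^D\big(\mu^{-D_S}+(2/H)^{D+2}\big).$$

Each term in the parentheses is at most $12^D/\kappa$. □

**Theorem 5.2.** *Let $\epsilon\le\min\{\sigma^2,L\}/1200$ and*

$$n\le144^{-(D+2)}N_\lambda\ln(L/\epsilon).$$

*Consider any distribution over designs that does not depend on the MDP, and any learner. On some MDP in $\mathcal C(L,\lambda,\sigma)$, the learner's policy has loss greater than $\epsilon$ with probability at least $\frac12$.*

*Proof.* Let $P_0$ be the law of the data when all bits are zero, and $P_j$ its law when only bit $j$ is one. The transitions are common, and each sample is affected only by the bit of its own cell. Apply (5) and average property 3 over the design. This shows that some choice of centers and marked actions satisfies

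$$I:=\frac1M\sum_{j=1}^M\mathrm{KL}(P_j\|P_0)\le\frac{24\,n\Delta^2(48h)^D}{\sigma^2\kappa}=\frac{144^{D+2}\,n}{96\,N_\lambda}.\tag{8}$$

Since $L/\epsilon<72(g+1)\le g^3$, we get $I\le(\ln M)/32$.

By property 2, a policy $\pi$ loses $H\big(\Delta-\mathbb E_{a\sim\pi(c)}\phi^b(c,a)\big)$ at the center of a cell with bit $b$. A loss of at most $\epsilon=H\Delta/3$ requires $\mathbb E_{a\sim\pi(c)}\phi^b(c,a)\ge2\Delta/3$. Because $\phi^0+\phi^1\le\Delta$, such a policy identifies every bit.

By Fano's inequality (Cover and Thomas 2006), a uniformly random index $j$ can be recovered from a draw of $P_j$ with probability at most $(I+\ln2)/\ln M$. As $M\ge16$, this is at most $\frac1{32}+\frac14<\frac12$. □

The backups in Lemma 5.1 are $\lambda L$-Lipschitz jointly in state and action. The lower bound therefore also holds under the stronger continuity assumption used in (4).

**Corollary 5.3.** *Fix all parameters other than $n$. For all sufficiently large $n$, the smallest loss that can be guaranteed on $\mathcal C(L,\lambda,\sigma)$ with probability $\frac34$ lies between $1/288$ and $41$ times*

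$$H\,\min\{\lambda^{D_S/(D+2)},H\}\left(\frac{\sigma^2L^D\ln n}n\right)^{1/(D+2)}.$$

*Proof.* If $\epsilon$ is $C$ times the displayed quantity, then $N_\lambda=C^{-(D+2)}n/\ln n$ and $\ln(L/\epsilon)/\ln n\to1/(D+2)$. For large $n$, Corollary 4.8 applies with $C=41$. Theorem 5.2 applies with $C=1/288$, because $2^{D+2}>D+2$. □

Thus the second horizon factor is paid in full only when $\lambda$ reaches $H^{(D+2)/D_S}$. For deterministic policies and uniform data, it is already paid at $\lambda=12$. Below, $N_\infty$ denotes $N_\lambda$ with $\kappa=H^{D+2}$.

**Theorem 5.4.** *Let $D_A\ge1$, $\gamma\ge\frac12$ and $\epsilon\le\min\{\sigma^2,LH^{-(D+3)}\}/3000$. Let the design be i.i.d. uniform, with*

$$n\le144^{-(D+2)}N_\infty.$$

*For every learner that returns a deterministic policy, there is an MDP in $\mathcal C(L,12,\sigma)$ on which its loss exceeds $\epsilon$ with probability at least $\frac12$.*

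*Proof.* We draw the MDP at random and bound the average probability of success. Fix any centers and marked actions, and divide $\mathcal A$ into $8n^2$ slabs of equal volume. Independently for each cell $j$, draw a uniform bit $\theta_j$ and give each slab an independent label, equal to 1 with probability $q=H^{-(D+2)}$ and 0 otherwise. Let $\xi_j(a)$ be the label of the slab containing $a$.

Use Case 2 of Lemma 5.1, with $w$ replaced by

$$w(s,a)=\gamma\,\xi_j(a)\,(1-t/h)_+.$$

For each fixed action, this weight lies in $[0,1]$, vanishes on $t\ge h$, and is $1/h$-Lipschitz in the state. The earlier calculations therefore give the same $Q^*$ and $\Lambda\le12L$. Every such MDP lies in $\mathcal C(L,12,\sigma)$.

*Bad actions.* Call $a$ bad for cell $j$ if $\xi_j(a)=1$ and $\phi^{\theta_j}(c,a)=0$. At $c$, a bad action has $Q^*$-value $\Delta$ below the optimum, and it returns to $c$ with probability $\gamma$. If a deterministic policy selects it, the policy's loss $W$ at $c$ satisfies $W\ge\Delta+\gamma^2W$. Hence $W\ge H\Delta/2>\epsilon$.

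*The design.* Given the design, let $Y_j$ be the outcomes in cell $j$. They take finitely many values. Let $P_j^b$ be the law of $Y_j$ given $\theta_j=b$, with the labels averaged out. By convexity of KL divergence, (5) and (7), the expectation over the design satisfies

$$\mathbb E\,\mathrm{KL}(P_j^1\|P_j^0)\le\frac{12\,n\Delta^2(2h)^D}{\sigma^2}\big(q+(2/H)^{D+2}\big)\le\frac{144^{D+2}\,n}{96\,N_\infty}\le\frac1{96}.$$

By Markov's inequality, with probability at least $\frac34$ the average of these divergences over cells is at most $\frac1{24}$. Pinsker's and Jensen's inequalities then bound the average total variation distance $\mathrm{TV}(P_j^0,P_j^1)$ by $\frac12$. Also, with probability at least $\frac{15}{16}$, no two sampled actions share a slab. Fix a design with both properties.

*No action can be certified.* Changing one label from 0 to 1 affects at most one sample. It multiplies the probability of any next state by at least $1-\gamma$, and that of any reward by at least $\frac13$. Hence for all $a$, $b$ and $y$,

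$$\Pr\big(Y_j=y,\ \theta_j=b,\ \xi_j(a)=1\big)\ge\frac q{6H}P_j^b(y).$$

Every action has $\phi^b(c,a)=0$ for at least one $b$. So, given $Y_j=y$, every action is bad with probability at least

$$Z_j(y)=\frac q{6H}\cdot\frac{\min\{P_j^0(y),P_j^1(y)\}}{\Pr(Y_j=y)}.$$

The mean of $Z_j(Y_j)$ is $\frac q{6H}\big(1-\mathrm{TV}(P_j^0,P_j^1)\big)$.

The triples $(\theta_j,\xi_j,Y_j)$ are independent across cells. Conditioning on all outcomes and on the learner's internal randomness, and then averaging, we find that the learner avoids bad actions in every cell with probability at most

$$\prod_j\big(1-\mathbb EZ_j(Y_j)\big)\le\exp\Big(-\frac{Mq}{12H}\Big)\le e^{-3}.$$

The last step uses $M\ge g\ge36H^{D+3}$. The overall probability of success is at most $\frac14+\frac1{16}+e^{-3}<\frac12$. □

On $\mathcal C(L,12,\sigma)$ with uniform data, randomization thus saves a factor $H^{D+2}$ in samples, up to a logarithm and a constant depending only on $D$.

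Our optimality claims concern cubes, $\sigma\le1$, stationary policies, and designs chosen before any outcome is seen. The grouping in Corollary 4.8 uses the values of $L$, $\lambda$ and $\sigma$. We do not know whether adaptive sampling can reduce the factor $\kappa$.

## 6 Related Work

The closest work is that of Pazis and Parr (2013a), whose setting, distance-adjusted averages and max-norm criterion we adopt. Their rate has the exponent $1/(D+2)$ when $\epsilon_C=0$, and they give no minimax lower bound.

Several ingredients of our algorithm are known. Optimistic Lipschitz backups appear in C-PACE (Pazis and Parr 2013b), and Pazis, Parr, and How (2016) obtain bounds in terms of the variance of the backup. Tang et al. (2020) iterate the same type of Lipschitz envelope to evaluate a fixed policy in a deterministic MDP, and Domingues et al. (2021) use it for exploration. Smoothing over nearby actions is used in continuous-action bandits by Krishnamurthy et al. (2020). The decoupling in Lemma 4.2 is adapted from Agarwal, Kakade, and Yang (2020). Our lower bounds follow the standard scheme of hidden bumps (Tsybakov 2009), and what is new in them is the transition structure.

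For finite action sets and transitions that are Lipschitz in total variation, Zhao and Lai (2023), improving on Shah and Xie (2018), estimate $Q^*$ with max-norm error $O(Hn^{-1/(D+2)}\ln n)$. The usual conversion to a policy multiplies this by another $H$. Maran et al. (2024) obtain optimal exponents in the accuracy for smooth Bellman operators with a generative model. Haußmann, Çelikok, and Kandemir (2026) give upper and lower bounds with matching exponents in $n$ for continuous actions. They allow adaptive data, but their rates assume Bellman completeness and their error propagation costs $H^2$. Theorem 4.5(b) is the classical $H^2$ argument for non-expansive approximators (Gordon 1995), included to cover the full range of $\lambda$.

With on-policy data, a good approximation of $Q^*$ is known to be enough to avoid the second horizon factor (Van Roy 2006; Dong, Van Roy, and Zhou 2019). For batch data, Chen and Jiang (2019) and Xie and Jiang (2020) allow backups to lie in a second function class, and the latter obtain error propagation that is linear in $H$. Their guarantees rely on concentrability conditions, which can fail for a single start state or deterministic dynamics in a continuous space. Foster et al. (2022) show that realizability and concentrability do not suffice for general classes, and Zanette (2023) gives off-policy bounds in terms of a different measure of incompleteness.

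To our knowledge, no earlier work determines how the optimal max-norm loss depends jointly on $\lambda$ and $H$, or separates randomized from deterministic policies in this setting.
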